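# Optimal convergence rates for Voting Gibbs with sequential stopping, with application to Bayesian feature selection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Voting Gibbs classifier labels an input by a vote among $N$ classifiers sampled from the posterior. Ng and Jordan proved that its additional error, relative to the Bayes error $\varepsilon_B$, is $O(1/\sqrt N)$, and $O(1/N)$ under a density condition. We let the vote stop adaptively and keep its expected size at most $N$. Under the same hypotheses, the two rates become $O(\sqrt{\varepsilon_B/N})$ and $O(\varepsilon_B^2/N^2)$, plus terms exponentially small in $N$. On *every* posterior and *every* input, our rule uses at most a constant times as many samples as any voting rule with the same guarantee. We determine the minimax relative error up to constants for all $N$ and $\varepsilon_B$, and find its exact limit as $\varepsilon_B\to0$. We also sharpen the bounds for misspecified priors and feature selection, for both the original classifier and the new one.

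## 1 Introduction

Bayesian prediction is usually carried out by sampling, and its running time grows with the number of sampled models consulted. It is therefore natural to ask how few models suffice to classify almost as well as exact inference.

A single sample, the Gibbs classifier, has at most twice the Bayes error $\varepsilon_B$. Ng and Jordan (2001) showed that a majority of $N$ samples reduces this factor to $1+O(1/\sqrt N)$. The factor is $1+O(1/N)$ when the predictive probability has a well-behaved density near $1/2$. For votes of fixed size these rates are final. The sharp constant in the first follows from Devroye (1981), and Cannings and Samworth (2017) and Lopes (2020) give precise versions of the second for randomized ensembles.

In this paper, we find the best rates when $N$ bounds the *average* size of the vote. Under the hypotheses of Ng and Jordan, a sequential rule has additional relative error
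$$O\Big(2^{-N/4}+\sqrt{\varepsilon_B/N}\Big)\qquad\text{and}\qquad O\Big(2^{-N/2}+\varepsilon_B^2/N^2\Big)$$
respectively. Thus the relative error itself shrinks with the Bayes error, which is false for votes of fixed size. As $\varepsilon_B\to0$, the best possible factor tends to exactly
$$1+\frac1N\Big(\frac{N-1}{2N}\Big)^{N-1}.$$
This equals $2$ at $N=1$ and approaches $1$ exponentially fast. Our rule also adapts to the posterior variance, and its cost is optimal up to a constant on each individual input.

Stopping a vote early is an old idea. For a fixed smooth distribution of margins, trading absolute error against cost is the Bayes testing problem of Chernoff (1961) and Moriguti and Robbins (1962), and the exponent $2$ is implicit in their scaling. Broadie et al. (2011) obtain a similar gain in nested simulation. Vul et al. (2014) study decisions from few posterior samples, including sequential ones. For ensembles, Hernández-Lobato et al. (2009) propose a stopping rule, and Kalman and Moscovich (2026) compute optimal rules for a given ensemble size by linear programming. Feng et al. (2025) derive scaling laws for adaptive voting with language models. These last three papers measure disagreement with the full vote. Our contributions are the uniform bounds on *relative* error, their sharp dependence on $\varepsilon_B$, and optimality on every input. The construction borrows two devices: confidence levels that relax as sampling continues (Lai, 1988), and a pilot sample that sets the size of the main one (Dagum et al., 2000).

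We also treat misspecified priors. There we reduce the price of misspecification and show that the fast rate survives, with or without sequential stopping.

Section 2 defines the problem and the algorithm. Section 3 gives the main results for correct priors, Section 4 turns to misspecified priors and feature selection, and Section 5 concludes. Full proofs are in the appendices.

## 2 Problem definition and notation

### 2.1 Bayesian classification

Each $\theta\in\Theta$ indexes a predictor $f_\theta:X\to[0,1]$, giving the probability of label $1$. A *problem* consists of such a family, a prior $p_\Theta$, a training set $S$, and a test distribution $D'$ on $X$. Let
$$\bar y(x)=\int f_\theta(x)\,p_\Theta(\theta|S)\,d\theta .$$
The Bayes classifier $h_B$ predicts $1$ exactly when $\bar y(x)\ge1/2$.

A *vote* on $x$ is the number $z=2f_\theta(x)-1\in[-1,1]$, with $\theta$ drawn from the posterior. Suppressing $x$, we write
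$$\mu=\mathrm E z=2\bar y-1,\qquad \sigma^2=\mathrm{Var}\,z,\qquad \gamma=|\mu|,\qquad \alpha=\frac{1-\gamma}2 .$$
We call $\gamma$ the *margin*. The Bayes error on $x$ is $\alpha$, and $\sigma^2\le1-\gamma^2\le4\alpha$.

Every measurable assignment of vote distributions to inputs occurs in some problem. Indeed, take $S$ empty and $\theta$ uniform on $(0,1)$, and let $2f_\theta(x)-1$ be the $\theta$-quantile of the distribution assigned to $x$.

### 2.2 The Sequential Voting Gibbs classifier

A *voting rule* reads iid votes one at a time and may use private randomness. It stops after an almost surely finite number $T$ of votes and predicts a label. It has no other access to the problem or the input. Both versions of the classifier VG($N$) of Ng and Jordan are voting rules with $T=N$. One thresholds the mean vote at $0$. The other first converts each vote into a random label, equal to $1$ with probability $(1+z)/2$, and then takes a majority.

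The *Sequential Voting Gibbs* classifier SVG($k,J$) has integer parameters $k,J\ge1$ and two stages.

1. Convert $k$ votes into random labels as above. If they all agree, predict their common value.
2. Otherwise run rounds $j=1,\dots,J$, with $u_j=2^{-j}$ and $L_j=3(J-j+1)$. In round $j$:
   - Draw $L_j/u_j$ new votes, and let $q_j$ be the mean of their squares.
   - Draw $\lceil 6L_j(q_j+u_j)/u_j^2\rceil$ further votes, and let $\bar z_j$ be their mean.
   - If $|\bar z_j|\ge u_j$ or $j=J$, stop, and predict $1$ exactly when $\bar z_j\ge0$.

We abbreviate SVG($2J,J$) to SVG($J$). We let SVG($0$) be the Gibbs classifier, which predicts a single random label.

As with VG, the parameters $\theta$ may be sampled offline and shared among inputs. This changes none of the expectations below, and $T$ then counts the classifiers evaluated on an input.

### 2.3 Error metrics

The error of $h$ is $\varepsilon(h)=\mathrm E_{x\sim D'}\Pr[h(x)\ne y\,|\,x,S]$, and $\varepsilon_B=\varepsilon(h_B)=\mathrm E\alpha$. If $w(x)=\Pr[h(x)\neq h_B(x)]$, then
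$$\varepsilon(h)-\varepsilon_B=\mathrm E[\gamma w].\tag{1}$$
We say that $h$ has *(additional) relative error at most $r$* if $\varepsilon(h)\le(1+r)\varepsilon_B$. The Gibbs classifier has $w=\alpha$, so its relative error is at most $1$.

The *cost* of a rule is $\mathrm E T$, averaged over $x\sim D'$ and the sampling. We also put $V=\mathrm E\sigma^2\le4\varepsilon_B$.

Since $\gamma\le1/2$ implies $\alpha\ge1/4$, every problem satisfies
$$\Pr[\gamma\le1/2]\le4\varepsilon_B.\tag{2}$$
The fast rates use a relative form of the margin condition of Mammen and Tsybakov (1999):
$$\mathrm M(A):\qquad \Pr[\gamma\le u]\le A\,\varepsilon_B\,u\quad\text{for all }0\le u\le1/2 .$$
For example, M(4) holds when $\bar y(x)$ is uniform on $[0,1]$.

Ng and Jordan assume that $\bar y(x)$ has a density whose supremum on $[\frac12-\delta,\frac12+\delta]$ is at most $B$ times its infimum $p_0$ there. We may take $B\ge1$ and $\delta\le1/4$, and their condition then implies M($2B/\delta$). To see this, note that $\varepsilon_B\ge\delta p_0/2$, while $\Pr[\gamma\le u]\le Bp_0u$ for $u\le2\delta$. For $u>2\delta$, use (2).

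Throughout, $O$, $\Omega$ and $\Theta$ hide absolute constants, and $c,C$ denote positive absolute constants. A subscript $A$ allows dependence on $A$ only. Logarithms are natural.

## 3 Sequential Voting Gibbs with correct priors

Our main theorem has two parts. The first needs no assumption, and the second holds in particular under the density condition of Ng and Jordan.

**Theorem 1** *Fix a problem and a budget $N\ge1$. Let $J\ge0$ be the largest integer for which SVG($J$) has cost at most $N$. Then its relative error is*
$$O\left(2^{-N/4}+\frac{\varepsilon_B}{N}+\sqrt{\frac VN}\right)=O\left(2^{-N/4}+\sqrt{\frac{\varepsilon_B}N}\right).\tag{3}$$
*If the problem satisfies M($A$), its relative error is*
$$O_A\left(2^{-N/2}+\frac{\varepsilon_B^2}{N^2}\right)=O_A\left(\frac1{N^2}\right).\tag{4}$$

**Proof (Sketch).** The complete proof is in Appendix A.2. Put $\tau=2^{-J}$. The first stage is unanimously wrong with probability $\alpha^{2J}\le2\alpha\tau^2$, and it passes the input on with probability at most $2J\alpha$. Both bounds are proportional to the Bayes error on that input. The second stage disagrees with $h_B$ with probability $O((\tau/\gamma)^4)$. It uses at most about $\gamma^{-2}\log(\gamma/\tau)$ votes on average, and never more than $O(\tau^{-2})$.

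Averaging over inputs gives relative error $O(\tau)$ at cost $2J+O(\varepsilon_B/\tau^2)$. Under M($A$) it gives relative error $O_A(\tau^2)$ at cost $2J+O_A(\varepsilon_B/\tau)$. Solving for $\tau$ gives the rates. □

**Remark (noisy labels).** The quantity $V$ can be small even when $\varepsilon_B$ is not. Suppose $S$ consists of $m$ examples generated from the model, with inputs from $D'$. By Pinsker's inequality, $\mathrm E_SV$ is at most twice the information about $\theta$ gained from example $m+1$. These gains are nonincreasing, and the first $m$ sum to $I(\theta;S)$. Hence $\mathrm E_SV\le2I(\theta;S)/m$ (cf. Xu and Raginsky, 2022).

The next theorem shows that no rule with a comparable guarantee is much cheaper on any input. Define
$$\Psi_\tau(x)=\frac{\sigma^2+\gamma+\tau}{(\gamma+\tau)^2}\,\log\Big(2+\frac\gamma\tau\Big).$$

**Theorem 2** *Let $0<\tau\le1/32$, and consider two guarantees:*

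*(a) relative error at most $\tau$ on all problems;*

*(b) relative error at most $\tau^2$ on all problems in which $\bar y(x)$ is uniform on $[0,1]$.*

*Any voting rule with either guarantee has $\mathrm E[T|x]=\Omega(\Psi_\tau(x))$ on every input of every problem. For a suitable $J$ depending only on $\tau$, SVG($J$) has both guarantees, and $\mathrm E[T|x]=O(\Psi_\tau(x))$ on every input of every problem.*

By contrast, testing the sign of a mean at a fixed confidence level admits no instance-optimal algorithm (Chen and Li, 2015).

**Remark (average versus maximum size).** When the votes are fair $\pm1$ coins, $\Psi_\tau=\Theta(\tau^{-2})$. So no rule that *always* stops within $N$ votes can improve on the rates $1/\sqrt N$ and $1/N$, and averaging the cost is necessary. SVG($J$) never draws more than $O(4^J)$ samples. Its worst-case time and its storage are therefore of the same order as those of a fixed-size vote with the same guarantee.

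We now give the minimax rates. Let $R(N,\beta)$ be the infimum of those $r$ for which some voting rule has cost at most $N$ and relative error at most $r$ on every problem with $\varepsilon_B\le\beta$. Define $R_A(N,\beta)$ in the same way, using only problems that also satisfy M($A$). Let
$$\rho_n=\sup_{0<\alpha<1/2}(1-2\alpha)\alpha^{n-1}=\frac1n\Big(\frac{n-1}{2n}\Big)^{n-1}=\Theta\Big(\frac{2^{-n}}n\Big).$$

**Theorem 3** *For all integers $N\ge2$, all $0<\beta\le1/2$ and all $A\ge4$,*
$$R(N,\beta)=\Theta\left(\min_{1\le k<N}\left[\frac{2^{-k}}k+\sqrt{\frac\beta{N-k}}\right]\right),\tag{5}$$
$$R_A(N,\beta)=\Theta_A\left(\min_{1\le k<N}\left[\frac{2^{-k}}{k^2}+\frac{\beta^2}{(N-k)^2}\right]\right),\tag{6}$$
*where $k$ ranges over integers. Moreover $R(N,\beta)\ge\rho_N$, and $R(N,\beta)\to\rho_N$ as $\beta\to0$.*

For example, $\rho_2=1/8$, $\rho_3=1/27$ and $\rho_5=0.00512$. The worst-case relative error of VG($N$) is about $0.34/\sqrt N$ (Devroye, 1981), however small $\beta$ is. In this limit, five votes on average thus match a fixed vote of roughly 4400.

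## 4 Misspecified priors, with application to feature selection

Now let the data be generated from $p_\Theta$, while the votes come from the posterior of another prior $\hat p_\Theta$. We keep the setting of Ng and Jordan. Training and test inputs have the same distribution, and for some $0<\epsilon<1$ the training set size $m$ is uniform on $\{\lceil(1-\epsilon)m_0\rceil,\dots,m_0\}$.

Errors and costs are now also averaged over $m$ and $S$. Put
$$\bar\varepsilon=\mathrm E[\varepsilon(h_B)],\qquad\kappa=\frac{\mathrm{KL}(p_\Theta\|\hat p_\Theta)}{\epsilon m_0}<\infty .$$
In this section M($A$) refers to the joint distribution of $(m,S,x)$, with $\bar\varepsilon$ in place of $\varepsilon_B$. It concerns the true posterior only.

**Theorem 4** *Let $h$ use the prior $\hat p_\Theta$ and be either VG($N$), with $\tau=N^{-1/2}$, or SVG($J$), with $J\ge1$ and $\tau=2^{-J}$. Then*
$$\mathrm E[\varepsilon(h)]\le(1+O(\tau))\,\bar\varepsilon+O\big(\sqrt{\bar\varepsilon\kappa}+\kappa\big).\tag{7}$$
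*Under M($A$),*
$$\mathrm E[\varepsilon(h)]\le(1+O_A(\tau^2))\,\bar\varepsilon+O_A\big(\bar\varepsilon^{1/3}\kappa^{2/3}+\kappa\big).\tag{8}$$
*The cost of SVG($J$) is at most $2J+O((\bar\varepsilon+\kappa)/\tau^2)$. Under M($A$) it is also at most $2J+O_A(\bar\varepsilon/\tau+\kappa/\tau^4)$.*

The proof is in Appendix B. The bound of Ng and Jordan has the additive term $O(\sqrt\kappa)$ and the factor $1+O(1/\sqrt N)$. Our passage from log loss to a bound that scales with $\bar\varepsilon$ follows an idea of Foster and Krishnamurthy (2021). The exponent $2/3$ comes from the plug-in comparison argument of Audibert and Tsybakov (2007).

For feature selection among $f$ features, take the prior of Ng and Jordan. It picks a subset size uniformly from $\{0,\dots,f\}$, then a uniform subset of that size, and then $\theta$ given the subset. Let $p_\Theta$ be this prior conditioned on the true subset, which has size $r^*$. Put $\ell=(r^*+1)\log(f+1)$.

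**Corollary 5** *Suppose $\bar\varepsilon\le\beta$ with $\beta>0$, and let $0<\eta\le1/2$. A suitable SVG($J$) achieves $\mathrm E[\varepsilon(h)]\le\bar\varepsilon+\eta\beta$ when*
$$m_0\ge\frac{C\ell}{\epsilon\beta\eta^2},\qquad\text{at cost }O\Big(\log\frac1\eta+\frac\beta{\eta^2}\Big).$$
*Under M($A$), it does so when*
$$m_0\ge\frac{C_A\ell}{\epsilon\beta\eta^{3/2}},\qquad\text{at cost }O_A\Big(\log\frac1\eta+\frac\beta{\sqrt\eta}\Big).$$

**Proof.** As Ng and Jordan observe, $\hat p_\Theta\ge p_\Theta/\big((f+1)\binom f{r^*}\big)$, so $\kappa\le\ell/(\epsilon m_0)$. For the first claim, apply Theorem 4 with $\kappa\le\beta\eta^2/C$ and $\tau$ within a factor $2$ of a small constant times $\eta$. For the second, use $\kappa\le\beta\eta^{3/2}/C_A$ and $\tau$ within a factor $2$ of a small constant times $\sqrt\eta$. □

For the same accuracy, the earlier bound asks for order $\ell/(\epsilon\beta^2\eta^2)$ training examples and $1/\eta^2$ votes.

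## 5 Summary

When the size of a posterior vote is limited only on average, the relative error rates $1/\sqrt N$ and $1/N$ improve to $\sqrt{\varepsilon_B/N}$ and $\varepsilon_B^2/N^2$, up to exponentially small terms. The resulting trade-off is optimal among voting rules, both in the minimax sense and input by input. In feature selection, the dependence on the number of features stays logarithmic, while fewer examples and fewer votes suffice. We have assumed independent posterior samples, and have not tried to optimize the constants in the second stage.

## A Proofs for correct priors

Appendix A.1 analyzes SVG on a single input, A.2 averages over inputs to prove Theorem 1, and A.3 proves Theorems 2 and 3. In A.1 and A.2, $\tau=2^{-J}$. We write $g(\gamma)=\min(1,\tau/\gamma)$, with $g(0)=1$.

### A.1 Two preliminary lemmas

Fix an input, and let $s^2=\mathrm Ez^2=\sigma^2+\gamma^2$.

**Lemma 6 (Round Lemma)** *In round $j$, each of the events $\bar z_j-\mu\ge u_j$ and $\bar z_j-\mu\le-u_j$ has probability at most $2e^{-L_j}$. The round draws at most $12L_j/u_j^2$ votes, and at most $n_j=8L_j(s^2+u_j)/u_j^2$ in expectation.*

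**Proof.** Drop the index $j$. Since $1\le L/u\le L(q+u)/u^2$, the round draws at most $8L(q+u)/u^2$ votes. Both counts follow from $q\le1$, $u\le1/2$ and $\mathrm Eq=s^2$.

The probability bound is trivial if $s=0$, so let $s>0$. We have $e^{-v}\le1-v+v^2/2$ for $v\ge0$, and $\mathrm Ez^4\le s^2$. Hence $\mathrm Ee^{-\lambda z^2}\le\exp(-\lambda s^2+\lambda^2s^2/2)$ for $\lambda\ge0$. Chernoff's method gives
$$\Pr\Big[q\le\frac{s^2}2-u\Big]\le\exp\Big(-\frac Lu\cdot\frac{(s^2/2+u)^2}{2s^2}\Big)\le e^{-L},$$
where we used $(s^2/2+u)^2\ge2s^2u$.

Outside this event $\sigma^2\le s^2\le2(q+u)$, and so $2\sigma^2+4u/3\le6(q+u)$. Condition on such a $q$, and let $b\ge6L(q+u)/u^2$ be the size of the second sample. Since $|z-\mu|\le2$, Bernstein's inequality bounds each tail by
$$\exp\Big(-\frac{bu^2}{2\sigma^2+4u/3}\Big)\le e^{-L}.\qquad\square$$

**Lemma 7 (Pointwise Lemma)** *On every input, SVG($k,J$) satisfies $T\le k+144/\tau^2$ and*
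$$w\le\alpha^k+35\min(1,k\alpha)\,g(\gamma)^4,\tag{9}$$
$$\mathrm E[T|x]\le k+O\big(\min(1,k\alpha)\,\Psi_\tau\big).\tag{10}$$

**Proof.** Each first-stage label differs from $h_B(x)$ with probability $\alpha$. So that stage is unanimously wrong with probability $\alpha^k$, and the second stage is entered with probability at most $\min(1,k\alpha)$. The second stage uses fresh votes. For (9) and (10), it suffices to show that this stage, run alone, errs with probability at most $35g(\gamma)^4$ and has expected length $O(\Psi_\tau)$.

We have $L_{i-l}\le(1+l)L_i$ and $u_{i-l}=2^lu_i$. Hence $n_{i-l}\le(1+l)2^{-l}n_i$, and
$$\sum_{j\le i}n_j\le4n_i\qquad(1\le i\le J).\tag{11}$$
The same summation bounds the maximum length by $4\cdot12L_J/\tau^2=144/\tau^2$. We now distinguish two cases.

*Case 1: $\gamma<2\tau$.* The error bound is trivial, since $35/16>1$. By (11), the expected length is at most $96(s^2+\tau)/\tau^2$. This is $O(\Psi_\tau)$, because $s^2\le\sigma^2+\gamma$ and $\gamma+\tau<3\tau$.

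*Case 2: $\gamma\ge2\tau$.* Suppose $\mu=-\gamma$; the other sign is symmetric. Let $i\ge1$ be the least index with $2u_i\le\gamma$. Then $i\le J$ and $u_i>\gamma/4$.

Generate all the rounds in advance, and let $G$ be the event that $\bar z_j-\mu<u_j$ for all $j\le i$. Since $e^3>16$, we have $2e^{-L_j}\le\frac18(\tau/u_j)^4$. The Round Lemma therefore gives
$$\Pr[G^c]\le\frac18\cdot\frac{16}{15}\Big(\frac\tau{u_i}\Big)^4\le35\Big(\frac\tau\gamma\Big)^4.$$
On $G$, no round $j<i$ predicts $1$, and $\bar z_i<u_i-\gamma\le-u_i$. So the stage predicts $0$ by round $i$. This proves the error bound.

Whether a round is reached depends only on earlier rounds. By (11), the expected length is thus at most $4n_i+4n_J\Pr[G^c]$. Since $L_i=3\log_2(2u_i/\tau)\le3\log_2(\gamma/\tau)$, this is
$$O\left(\frac{\sigma^2+\gamma}{\gamma^2}\log\frac\gamma\tau+\frac{\sigma^2+\gamma}{\tau^2}\cdot\frac{\tau^4}{\gamma^4}\right)=O(\Psi_\tau).\qquad\square$$

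### A.2 Upper bounds

If $\phi\ge0$ is nonincreasing, then M($A$) implies
$$\mathrm E\big[\phi(\gamma)1\{\gamma\le1/2\}\big]\le A\varepsilon_B\int_0^{1/2}\phi(u)\,du.\tag{12}$$
Indeed, each set $\{u\in[0,1/2]:\phi(u)>v\}$ is empty or an interval starting at $0$. Apply M($A$) to it and integrate over $v$.

**Lemma 8** *Let $1\le k\le2J$. Then SVG($k,J$) has*
$$\text{relative error}\le\rho_k+O(\tau),\qquad\text{cost}\le k+O(\varepsilon_B/\tau+V/\tau^2).$$
*Under M($A$), it has*
$$\text{relative error}=O_A(2^{-k}/k^2+\tau^2),\qquad\text{cost}\le k+O_A(\varepsilon_B/\tau).$$

**Proof.** *Error.* Substitute (9) into (1). The first term contributes $\mathrm E[\gamma\alpha^k]\le\rho_k\varepsilon_B$. Under M($A$) we bound it more carefully. If $\gamma>1/2$, then $\gamma\alpha^k\le4^{1-k}\alpha$. If $\gamma\le1/2$, then
$$\gamma\alpha^k\le2^{-k}\gamma e^{-k\gamma}\le2^{-k}k^{-1}e^{-k\gamma/2},$$
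and (12) applies. Together these give $\mathrm E[\gamma\alpha^k]=O_A(2^{-k}/k^2)\,\varepsilon_B$.

Now take the second term of (9). Inputs with $\gamma>1/2$ contribute $O(k\tau^4\varepsilon_B)=O(\tau^2\varepsilon_B)$, since $k\le2J$. On the remaining inputs, use $\gamma g(\gamma)^4\le\tau g(\gamma)^3$. By (2), they contribute $O(\tau\varepsilon_B)$. Under M($A$) they contribute $O_A(\tau^2\varepsilon_B)$, by (12) and $\int_0^\infty g^3=3\tau/2$.

*Cost.* We average (10). If $\gamma>1/2$, then $\Psi_\tau=O(J)$, so these inputs contribute $O(J^2\varepsilon_B)=O(\varepsilon_B/\tau)$ beyond the first $k$ votes. For the others, write
$$\Psi_\tau=\psi_1(\gamma)+\sigma^2\psi_2(\gamma),\qquad\psi_p(u)=\frac{\log(2+u/\tau)}{(u+\tau)^p}.$$
Both functions are nonincreasing, because $\log(1+v)/v$ is, and $\psi_p\le\tau^{-p}$. By (2), the contribution is $O(\varepsilon_B/\tau+V/\tau^2)$.

We also have $\Psi_\tau\le3\psi_2(\gamma)$ and $\int_0^\infty\psi_2=O(1/\tau)$. Under M($A$), the contribution is therefore $O_A(\varepsilon_B/\tau)$ by (12). □

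**Proof of Theorem 1.** The integer $J$ exists, since SVG($0$) costs $1$ and SVG($J$) costs at least $2J$. By Lemma 8, the relative error is $O(\tau)$, and $O_A(\tau^2)$ under M($A$). Both statements also hold for $J=0$.

By maximality, SVG($J+1$) costs more than $N$. Hence
$$N<2(J+1)+C\varepsilon_B/\tau+CV/\tau^2 .$$
If $2(J+1)\ge N/2$, then $\tau\le2\cdot2^{-N/4}$. Otherwise one of the last two terms exceeds $N/4$, so $\tau=O(\varepsilon_B/N+\sqrt{V/N})$. With $V\le4\varepsilon_B$, this proves (3).

Under M($A$) we have $N<2(J+1)+C_A\varepsilon_B/\tau$. The same argument gives $\tau=O_A(2^{-N/4}+\varepsilon_B/N)$, which proves (4). □

### A.3 Optimality

Let $\mathrm{kl}(a\|b)$ be the KL-divergence between Bernoulli distributions. We use a standard inequality that goes back to Wald (1947). For any voting rule $h$ and vote distributions $P,Q$ with finite divergence and $\mathrm E_PT<\infty$,
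$$\mathrm E_P[T]\;\mathrm{KL}(P\|Q)\ge\mathrm{kl}\big(\Pr\nolimits_P[h=0]\,\big\|\,\Pr\nolimits_Q[h=0]\big).\tag{13}$$
By the chain rule, the two distributions of the history up to time $\min(T,n)$ have divergence $\mathrm E_P[\min(T,n)]\,\mathrm{KL}(P\|Q)$. Applying data processing to the event $\{T\le n,\ h=0\}$ and letting $n\to\infty$ gives (13).

**Proof of Theorem 2.** *Upper bound.* Choose $2^{-J}$ within a factor $2$ of a sufficiently small constant times $\tau$. Lemma 8, with $A=4$, gives (a) and (b). The term $k=2J$ in (10) is absorbed, because $\Psi_{2^{-J}}\ge\psi_1(1)=\Omega(J)$. Finally, changing $\tau$ by a constant factor changes $\Psi_\tau$ by at most a constant factor.

*Lower bound.* Let $P$ be the vote distribution at the given input, and assume $\mathrm E_PT<\infty$. Both guarantees are preserved by exchanging the labels. We may therefore assume that $\Pr_P[h=0]\ge1/2$, with $\mu$ of either sign.

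For $0<\nu\le1/2$ we construct a distribution $Q_\nu$ on $[-1,1]$ with mean $\nu$. Put $t=\nu-\mu$. If $t=0$, take $Q_\nu=P$. Otherwise there are two cases.

- If $\sigma^2>4|t|$, let $dQ_\nu/dP=1+t(z-\mu)/\sigma^2$. Since $-\log(1+v)\le-v+v^2$ for $|v|\le1/2$, we get $\mathrm{KL}(P\|Q_\nu)\le t^2/\sigma^2$.
- If $\sigma^2\le4|t|$, let $\zeta=\mathrm{sign}(t)$ and $\pi=(1-\zeta\nu)/(1-\zeta\mu)$. Let $Q_\nu$ give weight $\pi$ to $P$ and weight $1-\pi$ to the point $\zeta$. Then $\mathrm{KL}(P\|Q_\nu)\le\log(1/\pi)\le2|t|$.

In both cases the mean is $\nu$, and
$$\mathrm{KL}(P\|Q_\nu)\le\frac{10t^2}{\sigma^2+|t|}.\tag{14}$$

Let $\nu_0=\gamma/8+4\tau\le1/4$ and $\xi=\tau/\nu_0\le1/4$. Write $e(\nu)=\Pr_{Q_\nu}[h=0]$. We claim that $e(\nu)\le\xi$ for some $\nu\in[\nu_0,2\nu_0]$.

Under (a), take the problem with a single input and vote distribution $Q_{\nu_0}$. Then (1) gives $\nu_0e(\nu_0)\le\tau/2$, as required.

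Under (b), take a problem whose mean vote is uniform on $[-1,1]$, and whose vote distribution is $Q_\nu$ whenever that mean is $\nu\in[\nu_0,2\nu_0]$. Its Bayes error is $1/4$, so
$$\frac12\int_{\nu_0}^{2\nu_0}\nu\,e(\nu)\,d\nu\le\frac{\tau^2}4 .$$
The infimum of $e$ on this interval is thus at most $\xi^2/2<\xi$. This proves the claim.

For this $\nu$, the right side of (13) is at least
$$\mathrm{kl}(\tfrac12\|\xi)=\frac12\log\frac1{4\xi(1-\xi)}\ge c\log\Big(2+\frac\gamma\tau\Big),$$
because $1/\xi=4+\gamma/(8\tau)$. Also $|t|\le\gamma+2\nu_0\le8(\gamma+\tau)$, and the right side of (14) increases with $|t|$. Hence
$$\mathrm{KL}(P\|Q_\nu)\le\frac{640(\gamma+\tau)^2}{\sigma^2+\gamma+\tau}.$$
Now (13) gives $\mathrm E_PT=\Omega(\Psi_\tau)$. □

**Proof of Theorem 3.** Statements in square brackets refer to $R_A$.

*Upper bounds.* Fix $1\le k<N$. For $J\ge1$, Lemma 8 shows that SVG($\min(k,2J),J$) costs at most $k+C\beta4^J$ [at most $k+C_A\beta2^J$]. Let $J$ be the largest integer for which this expression is at most $N$.

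If $J\le0$, then $\beta/(N-k)$ is bounded below by a constant, and the Gibbs classifier suffices. Otherwise $2^{-J}=O(\sqrt{\beta/(N-k)})$ [$2^{-J}=O_A(\beta/(N-k))$]. The error bounds of Lemma 8 then give the term indexed by $k$ in (5) [in (6)]. This includes the case $2J<k$, where the first-stage term in that lemma is $O(4^{-J})$.

For the limit, fix $N$ and let $\beta\to0$, with $2^{-J}$ within a factor $2$ of $\beta^{1/3}$. Eventually $N\le2J$. Then SVG($N,J$) has relative error at most $\rho_N+o(1)$ and cost at most $N+\eta$, where $\eta=C\beta4^J\to0$. Use the Gibbs classifier instead with probability $\eta$. The cost is now at most $(1-\eta)(N+\eta)+\eta\le N$, and the relative error is still at most $\rho_N+o(1)$.

*Lower bounds.* Suppose a rule has cost at most $N$ and relative error at most $r$ on the class in question.

The two problems with $z\equiv1$ and $z\equiv-1$ have Bayes error $0$ and belong to both classes. The rule is therefore almost surely correct on them. In particular, it draws at least one vote almost surely. Let $K$ be the number it draws when all votes equal $1$, so that $1\le\mathrm EK\le N$.

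We can *dilute* any problem by giving its inputs total weight $2\beta$, and giving the remaining weight to a new input with $z\equiv1$. The diluted problem has Bayes error at most $\beta$. Dilution preserves M($A$) and the relative error of our rule. So the rule has relative error at most $r$ on all problems [on all problems satisfying M($A$)].

Consider $\pm1$ votes with $\Pr[z=1]=\alpha\in(0,1/2)$. Given its private randomness, the rule predicts $1$ whenever the first $K$ votes equal $1$. By Jensen's inequality, $w\ge\mathrm E\alpha^K\ge\alpha^n$ for every integer $n\ge\mathrm EK$. Problems with a single input now give $r\ge\rho_n$. Taking $n=N$ proves $R(N,\beta)\ge\rho_N$. For $R_A$, the problem with $\pm1$ votes and uniform $\bar y$ gives
$$r\ge4\int_0^{1/2}(1-2\alpha)\alpha^n\,d\alpha=\frac{2^{1-n}}{(n+1)(n+2)}.$$
Choose an integer $1\le k<N$ with $k\le\mathrm EK\le k+1$. Taking $n=k+1$, we obtain
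$$r=\Omega(2^{-k}/k)\qquad\big[\,r=\Omega(2^{-k}/k^2)\,\big].\tag{15}$$

The minima in (5) and (6) are at most $2$, so we may assume $r\le2^{-10}$. Let $H$ be the cost of the rule on the problem with fair $\pm1$ votes [with $\pm1$ votes and uniform $\bar y$]. Apply Theorem 2 with $\tau=r$ [with $\tau=\sqrt r$]. It gives $H\ge c/r^2$ [$H\ge c/\sqrt r$]. In the second case we used that $\gamma\le\tau$ has probability $\tau$, and that $\Psi_\tau=\Omega(\tau^{-2})$ there.

The budget on the diluted problem gives $(1-2\beta)k+2\beta H\le N$. Hence
$$H\le\frac{N-k}{2\beta}+k\le\max\Big(\frac{N-k}\beta,\ 2N\Big).$$
If the first entry is the larger, then $r=\Omega(\sqrt{\beta/(N-k)})$ [$r=\Omega(\beta^2/(N-k)^2)$], and (15) completes the proof. Otherwise $r=\Omega(N^{-1/2})$ [$r=\Omega(N^{-2})$]. This is at least a constant times the term indexed by $\lfloor N/2\rfloor$ in (5) [in (6)]. □

## B Proofs for misspecified priors

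We prove Theorem 4, keeping the notation $g(\gamma)=\min(1,\tau/\gamma)$.

**Lemma 9** *For either classifier in Theorem 4 and any vote distribution with $\gamma>0$, the probability of predicting against the sign of $\mu$ is $O\big(\alpha(\tau^2+g(\gamma)^4)\big)$.*

**Proof.** For SVG($J$), use (9). The first term is at most $2\alpha\tau^2$. If $\gamma>1/2$, the second is $O(J\alpha\tau^4)=O(\alpha\tau^2)$. If $\gamma\le1/2$, it is $O(\alpha g(\gamma)^4)$, since $\alpha\ge1/4$.

Both versions of VG($N$) threshold the mean of $N$ iid variables in $[-1,1]$ with mean $\mu$ and variance at most $4\alpha$. If $\gamma>1/2$, Chebyshev's inequality gives the bound $16\alpha/N$. If $\gamma\le1/2$, Hoeffding's inequality gives $e^{-N\gamma^2/2}\le8g(\gamma)^4\le32\alpha g(\gamma)^4$. □

**Proof of Theorem 4.** Let $\hat y,\hat\mu,\hat\gamma,\hat\alpha$ denote the analogues of $\bar y,\mu,\gamma,\alpha$ under the posterior of $\hat p_\Theta$. Put $d=\mathrm{kl}(\bar y\|\hat y)$ and $\Delta=|\mu-\hat\mu|$.

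By the chain rule, $\sum_{m=0}^{m_0}\mathrm E[d\,|\,m]$ is the divergence between the distributions of $m_0+1$ examples under the two priors. By data processing, this is at most $\mathrm{KL}(p_\Theta\|\hat p_\Theta)$. Since $m$ is uniform on at least $\epsilon m_0$ of these values, $\mathrm Ed\le\kappa$.

Pinsker's inequality gives $\Delta^2\le2d$. The Hellinger bound $(\sqrt a-\sqrt b)^2\le\mathrm{kl}(a\|b)$, applied to the probability of the label that $h_B$ does not predict, gives
$$\hat\alpha\le2\alpha+2d.\tag{16}$$

*Error.* By (1), we must bound $\mathrm E[\gamma w]$. Inputs with $\gamma=0$ contribute nothing. We split the others into two cases.

*Case 1: $\Delta\le\gamma/2$.* Then $\hat\mu$ has the sign of $\mu$, and $\hat\gamma\ge\gamma/2$. Lemma 9 and (16) give
$$\gamma w=O\big(\alpha\tau^2+\alpha\tau g(\gamma)^3+d\big).$$
The expectation is $O(\tau\bar\varepsilon+\kappa)$. Under M($A$) it is $O_A(\tau^2\bar\varepsilon+\kappa)$. For the middle term, use (12) when $\gamma\le1/2$, and $g(\gamma)\le2\tau$ otherwise.

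*Case 2: $\Delta>\gamma/2$.* Then $\gamma^2\le8d$. For any $0<v\le1/2$,
$$\gamma w\le\gamma\le v\,1\{\gamma\le v\}+8d/v .$$
The expectation is at most $4\bar\varepsilon v+8\kappa/v$ by (2), and at most $A\bar\varepsilon v^2+8\kappa/v$ under M($A$).

Take $v=\min(\frac12,(\kappa/\bar\varepsilon)^{1/2})$ in the first bound and $v=\min(\frac12,(\kappa/\bar\varepsilon)^{1/3})$ in the second. If $\bar\varepsilon=0$ take $v=1/2$, and if $\kappa=0$ let $v\to0$. Adding the two cases proves (7) and (8).

*Cost.* Apply the cost bound of Lemma 8 to the misspecified posterior, and average over $m$ and $S$. The result is $2J+O(\mathrm E\hat\alpha/\tau^2)$, and $\mathrm E\hat\alpha\le2\bar\varepsilon+2\kappa$ by (16).

Now assume M($A$). The event $\Delta>\tau/2$ has probability at most $8\kappa/\tau^2$, and the second stage never uses more than $144/\tau^2$ votes. This event therefore contributes $O(\kappa/\tau^4)$ to the second-stage cost.

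Outside it, $|\hat\gamma-\gamma|\le\tau/2$, so the value of $\Psi_\tau$ under the misspecified posterior is $O(\psi_2(\gamma))$. By (10) and (12), inputs with $\gamma\le1/2$ contribute $O_A(\bar\varepsilon/\tau)$. Inputs with $\gamma>1/2$ contribute $O(J^2\,\mathrm E\hat\alpha)=O((\bar\varepsilon+\kappa)/\tau)$. The total cost is at most $2J+O_A(\bar\varepsilon/\tau+\kappa/\tau^4)$. □
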